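# ALMOST SURE APPROXIMATION OF THE DIRICHLET PROCESS BY AN EMPIRICAL MEASURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $P_a$, $a>0$, be Dirichlet processes on a Polish space with base measure $H$ and concentration parameter $a$, all obtained by normalizing one gamma process. Let $\mathcal F$ be a countable class of $H$-integrable functions. If $\mathcal F$ is $H$-Donsker and has a square-integrable envelope, we construct an i.i.d. sample from $H$ whose empirical measures $H_n$ satisfy $\sqrt a\,\sup_{f\in\mathcal F}|P_af-H_{\lceil a\rceil}f|\to0$ almost surely. No entropy condition is assumed, and in this generality a Kiefer process cannot achieve the same accuracy. A version with slower rates applies to some classes on which the Brownian bridge is unbounded. With no further assumption on $\mathcal F$, we show that the central limit theorem, the Glivenko–Cantelli theorem, and the bounded and compact laws of the iterated logarithm each hold for the Dirichlet process if and only if they hold for the empirical process. A corresponding approximation is proved for the posterior, under a logarithmic moment condition on the base measure.

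*Key words and phrases:* Bayesian bootstrap, Dirichlet process, Donsker class, empirical process, law of the iterated logarithm, strong approximation.

## 1. Introduction

The Dirichlet process of Ferguson (1973) is the standard prior for an unknown distribution. Let $H$ be a probability measure on a Polish space $\mathfrak X$ and let $a>0$. A random probability measure has the law $DP(a,H)$ when its masses on the cells $A_1,\dots,A_k$ of any finite Borel partition are jointly Dirichlet with parameters $aH(A_1),\dots,aH(A_k)$. We write $Qf=\int f\,dQ$ and $Q(f;A)=\int_Af\,dQ$.

An almost sure statement as $a\to\infty$ requires a joint law for the whole family. Throughout, we use the gamma construction. Let $(s,x,u)$ range over the points of a Poisson process on $(0,\infty)\times\mathfrak X\times(0,\infty)$ with intensity $ds\,H(dx)\,u^{-1}e^{-u}du$, and put
$$\xi_a=\sum_{s\le a}u\,\delta_x,\qquad \gamma_a=\xi_a(\mathfrak X),\qquad P_a=\xi_a/\gamma_a. \tag{1.1}$$
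Then $P_a\sim DP(a,H)$, and $\gamma_a$ is a gamma variable with shape $a$, independent of $P_a$. For fixed $a$ there is also the representation of Sethuraman (1994),
$$P_a\overset d=\sum_{i\ge1}J_i\delta_{\theta_i},\qquad E\sum_{i>n}J_i=\Big(\frac a{a+1}\Big)^n, \tag{1.2}$$
in which the $\theta_i$ are i.i.d. with law $H$ and independent of the weights.

Given observations $X_1,\dots,X_n$, the posterior is again a Dirichlet process, now with concentration $a+n$. If $w_1,w_2,\dots$ are i.i.d. standard exponential variables, and $(w_i)$, $(X_i)$ and $(\xi_a)$ are independent, then
$$P^*_{n,a}=\frac{\xi_a+\sum_{i\le n}w_i\delta_{X_i}}{\gamma_a+\sum_{i\le n}w_i} \tag{1.3}$$
is a draw from it. The case $a=0$ is the Bayesian bootstrap.

Al Labadi and Zarepour (2011) studied $D_a=\sqrt a(P_a-H)$ on the real line. They gave a Brownian bridge limit, a limit for the quantile process and a Glivenko–Cantelli theorem, and they pointed out the resemblance to the empirical process. James (2008) obtained the weak convergence of $D_a$ on Vapnik–Chervonenkis classes with a square-integrable envelope. Varron (2014) treated general random weights under entropy conditions, and Hu and Zhang (2022) treated stick-breaking priors on $\mathbb R^d$. For the posterior, Lo (1987) gave a strong approximation on half-lines. Conditional weak convergence on classes of functions is studied by Præstgaard and Wellner (1993) and Ray and van der Vaart (2021).

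We show that the resemblance holds path by path. Let $\mathcal F$ be a countable class of $H$-integrable functions, write $\|Q\|=\sup_{f\in\mathcal F}|Qf|$, and let
$$F(x)=\sup_{f\in\mathcal F}|f(x)-Hf|.$$
If $\mathcal F$ is $H$-Donsker and $HF^2<\infty$, we construct a single i.i.d. sequence from $H$ whose empirical measures $H_n$ satisfy
$$\sqrt a\,\|P_a-H_{\lceil a\rceil}\|\to0\quad\text{a.s.} \tag{1.4}$$
The sequence depends on $\mathcal F$. This is a special case of Theorem 1, which also allows slower rates and classes that are not Donsker. Theorem 2 states that the Dirichlet process and the empirical process obey the classical limit theorems on exactly the same countable classes. Theorem 3 matches the fluctuation of a posterior draw with the sampling error of a second sample that is independent of the data.

One cannot prove (1.4) by approximating both processes with a Kiefer process. Under these assumptions, the invariance principle of Dudley and Philipp (1983) gives an almost sure error $o(\sqrt{\log\log a})$ in place of $o(1)$. Major (1976) showed that this rate cannot be improved even for one function. In finite dimensions the obstacle is avoided by using truncated covariances (Major 1979; Einmahl 2009), and we use that idea too. The further ingredient is a coupling inequality for arbitrary countable classes, Lemma 1.

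## 2. Strong Approximation and Limit Theorems

Subtracting constants from the members of $\mathcal F$ does not affect differences of probability measures. We therefore assume that $Hf=0$ for all $f\in\mathcal F$. For $\theta_i$ i.i.d. with law $H$, put $S_n=\sum_{i\le n}\delta_{\theta_i}$ and $H_n=S_n/n$. As functions on $\mathcal F$,
$$S_n=n(H_n-H),\qquad \xi_a=\gamma_a(P_a-H).$$
The letter $C$ denotes absolute constants, and probability spaces are enlarged when needed. We use freely that $\gamma_a/a=1+O(a^{-1/3})$ a.s.

Call $b:[1,\infty)\to(0,\infty)$ a *norming function* if $b(t)/\sqrt t$ is nondecreasing and $b(t)/t$ is nonincreasing. Examples are $t^{1/p}$ for $1\le p\le2$, and $\sqrt{2t\log\log(t\vee e^e)}$. Our tail condition is
$$\sum_{n\ge1}H\{F>b(n)\}<\infty. \tag{A}$$
It implies $HF<\infty$, and for $b(t)=\sqrt t$ it is equivalent to $HF^2<\infty$. For a map $\pi:\mathcal F\to\mathcal F$ with finite range, put
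$$\mu_b(\pi)=\limsup_{n\to\infty}\frac{E\sup_f|S_n(f-\pi f)|}{b(n)},\qquad \mu_b=\inf_\pi\mu_b(\pi).$$

The Brownian bridge $B_H$ is the centered Gaussian process on $\mathcal F$ with covariance $H(fg)$. The class is *$H$-Donsker* if $S_n/\sqrt n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit, which is then a version of $B_H$. By Theorem 1.5.6 and Corollary 2.3.12 of van der Vaart and Wellner (1996),
$$\mathcal F\text{ is }H\text{-Donsker}\iff\mathcal F\subset L^2(H)\text{ and }\mu_b=0\text{ for }b(t)=\sqrt t. \tag{2.1}$$

The first lemma is the main tool. Its proof is in the appendix.

**Lemma 1.** *There are an absolute constant $C_0$ and numbers $\beta_0(r,\sigma)>0$ with the following property. Let $(T_i,U_i)$, $i\le n$, be i.i.d., with $T_i$ in a Polish space, $U_i\in\mathbb R^{\mathcal F}$ and $E(U_i(f)\mid T_i)=0$ for all $f$. Let $V\in\mathbb R^{\mathcal F}$ be centered, with the same covariance as $U_1$. Let $\pi:\mathcal F\to\mathcal F$ take at most $r$ values, and let $t>0$ and $0<\beta\le\beta_0(r,\sigma)$. Suppose that*
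$$E\sup_f\Big|\sum_{i\le n}\big(W_i(f)-W_i(\pi f)\big)\Big|\le\frac t{C_0},\qquad n\sup_fEW_1(f)^2\le\sigma^2t^2,\qquad nE\|W_1\|^3\le\beta t^3, \tag{2.2}$$
*both for $W_i=U_i$ and for independent copies $W_i$ of $V$. Then there are independent copies $V_1,\dots,V_n$ of $V$, jointly independent of $(T_i)$, such that*
$$\Pr\Big\{\max_{m\le n}\Big\|\sum_{i\le m}(U_i-V_i)\Big\|>18t\Big\}\le\beta^{5/6}.$$

**Remark 1.** Let $W_i\in\mathbb R^{\mathcal F}$ be independent and centered, and let $v=\sup_f\sum_iEW_i(f)^2$. The Fuk–Nagaev inequality of Einmahl and Li (2008), applied to finite subclasses, gives for $x>0$
$$\Pr\Big\{\max_{m\le n}\Big\|\sum_{i\le m}W_i\Big\|>2E\Big\|\sum_{i\le n}W_i\Big\|+x\Big\}\le e^{-x^2/(3v)}+\frac C{x^3}\sum_{i\le n}E\|W_i\|^3. \tag{2.3}$$
The Gaussian term is the source of iterated logarithms. Lemma 1 removes it for the difference of two suitably coupled sums.

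The next lemma compares expectations. Its last inequality is the usual summation by parts behind multiplier inequalities (van der Vaart and Wellner 1996, Section 2.9).

**Lemma 2.** *For any countable class of $H$-centered functions, put $e_k=E\|H_k\|\in[0,\infty]$. Let $n=\lceil a\rceil$, and let $(w_i)$ be i.i.d. standard exponential and independent of $(\theta_i)$. Then*
$$\frac a2e_n\le aE\|P_a\|=E\|\xi_a\|\le E\Big\|\sum_{i\le n}w_i\delta_{\theta_i}\Big\|\le\sum_{k\le n}e_k.$$

*Proof.* In (1.2), let $H_n$ be the empirical measure of the first $n$ atoms. By symmetry,
$$E(P_af\mid H_n)=\Big(1-\Big(\frac a{a+1}\Big)^n\Big)H_nf. \tag{2.4}$$
The coefficient is at least $1/2$, so Jensen's inequality gives the first bound. The equality follows from the independence of $\gamma_a$ and $P_a$.

Since $\xi_n-\xi_a$ is centered and independent of $\xi_a$, we have $E\|\xi_a\|\le E\|\xi_n\|$. Write $\xi_i-\xi_{i-1}=w_iQ_i$, where $Q_i\sim DP(1,H)$ is independent of the exponential variable $w_i$, and draw $\theta_i$ from $Q_i$. Then $\xi_n$ is a conditional expectation of $\sum_{i\le n}w_i\delta_{\theta_i}$. This gives the second bound.

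Finally, order the weights as $w_{(1)}\ge\dots\ge w_{(n)}\ge w_{(n+1)}=0$. The weighted sum has the law of $\sum_k(w_{(k)}-w_{(k+1)})S_k$, and $E(w_{(k)}-w_{(k+1)})=1/k$. ∎

We shall treat three i.i.d. sequences of random signed measures together:

- (E) $\eta_i=\delta_{\theta_i}$;
- (G) $\eta_i=\xi_i-\xi_{i-1}$;
- (B) $\eta_i=(w_i-1)\delta_{X_i}$, where the $X_i$ are i.i.d. with law $H$ and independent of $(w_i)$.

Put $T_i=X_i$ in case (B), and let $T_i$ be constant otherwise. In all three cases, for centered $g\in L^2(H)$ and measurable $\varphi\ge0$,
$$E(\eta_1g\mid T_1)=0,\qquad E(\eta_1g)^2=Hg^2,\qquad E(|\eta_1|\varphi)^q\le6H\varphi^q\quad(q=\tfrac12,1,3). \tag{2.5}$$
In case (G), the last bound follows for $q=1,3$ from $\eta_1=\gamma_1P_1$ and Jensen's inequality. For $q=1/2$ it follows from subadditivity over the atoms in (1.1), since $\int_0^\infty u^{-1/2}e^{-u}du<2$.

We have $\sum_{k\le n}b(k)/k\le2b(n)$. Hence, when $HF<\infty$, Lemma 2 gives in all three cases
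$$\limsup_n\frac1{b(n)}E\sup_f\Big|\sum_{i\le n}\eta_i(f-\pi f)\Big|\le3\mu_b(\pi). \tag{2.6}$$
Likewise, $E\|S_n\|=O(b(n))$ implies $E\|\sum_{i\le n}\eta_i\|=O(b(n))$. Doob's inequality at the times $2^j$ and the Borel–Cantelli lemma then yield
$$E\|S_n\|=O(b(n))\ \Longrightarrow\ \Big\|\sum_{i\le n}\eta_i\Big\|=O(b(n)\log^2n)\quad\text{a.s.} \tag{2.7}$$

Write $b_j=b(2^j)$ and $I_j=\{2^j+1,\dots,2^{j+1}\}$, and note that $\sum_{l\le j}b_l\le4b_j$.

**Lemma 3.** *Assume* (A). *There are $\kappa<\infty$ and a positive summable sequence $(p_j)$ such that, with $A_j=\{F\le p_j^{2/5}b_j\}$, the following hold in all three cases.*

1. *For large $j$, $\ 2^jH(F^2;A_j)\le\kappa b_j^2$ and $2^jH(F^3;A_j)\le p_j^{6/5}b_j^3$. Moreover, $2^jH(F;A_j^c)=o(b_j)$.*
2. *$\sum_{i\in I_j}|\eta_i|(F;A_j^c)=o(b_j)$ a.s.*
3. *$\max_{i\le n}|\eta_i|F=o(b(n))$ a.s. and in mean.*
4. *For each $f\in\mathcal F$, $E|S_nf|=O(b(n))$. If $b(t)/\sqrt t\to\infty$, then $E|S_nf|=o(b(n))$.*

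*Proof.* Let $K(x)=\min\{k\ge1:F(x)\le b(k)\}$. Condition (A) says that $\kappa=HK<\infty$. Put $y=F/b_j$. The growth conditions on $b$ give
$$y\le(K/2^j)^{1/2}\ \text{ if }K\le2^j,\qquad 1<y\le K/2^j\ \text{ if }K>2^j.$$
Define
$$p_j=2^jH\min\{(K/2^j)^{5/4},(K/2^j)^{1/2}\}.$$
Summing two geometric series gives $\sum_jp_j\le C\kappa$. Also $2^jH\min(y^{5/2},y^{1/2})\le p_j$. Take $j$ large enough that $\tau=p_j^{2/5}\le1$.

On $A_j$ we have $2^jy^2\le K$, which proves the first bound in part 1. If $b(t)/\sqrt t\to\infty$, dominated convergence improves this bound to $o(b_j^2)$. The rest of part 1 follows from
$$2^jH(y^3;y\le\tau)\le\tau^{1/2}p_j=p_j^{6/5},\qquad 2^jH(y;\tau<y\le1)\le\tau^{-3/2}p_j=p_j^{2/5},$$
and $2^jH(y;y>1)\le H(K;K>2^j)\to0$.

For part 2, put $M_j=\sum_{i\in I_j}|\eta_i|(y;\tau<y\le1)$ and $N_j=\sum_{i\in I_j}|\eta_i|(y;y>1)$. Rosenthal's inequality for nonnegative summands, subadditivity of the square root, and (2.5) give
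$$EM_j^3\le C\big(2^jH(y^3;y\le1)+(EM_j)^3\big)\le Cp_j,\qquad EN_j^{1/2}\le6p_j.$$
Both bounds are summable, so $M_j+N_j\to0$ a.s.

Next, $E\max_{i\in I_j}\big(|\eta_i|(F;A_j)\big)^3\le6p_j^{6/5}b_j^3$. With parts 1 and 2, this shows that $\max_{i\in I_j}|\eta_i|F=o(b_j)$ a.s. and in mean. Summing over blocks gives part 3.

Part 4 follows from the bound, valid for $2^{j-1}<n\le2^j$,
$$E|S_nf|\le\big(2^jH(F^2;A_j)\big)^{1/2}+2^{j+1}H(F;A_j^c).\qquad∎$$

In particular, (A) and $\mu_b<\infty$ together imply $E\|S_n\|=O(b(n))$, so that (2.7) applies.

**Lemma 4.** *Assume* (A). *In each of the cases* (G) *and* (B) *there is an i.i.d. sequence $(\theta_i)$ with law $H$, independent of $(T_i)$, such that*
$$\limsup_n\frac1{b(n)}\Big\|\sum_{i\le n}(\eta_i-\delta_{\theta_i})\Big\|\le C\mu_b\quad\text{a.s.}$$

*Proof.* We may assume $\mu_b<\infty$. On the block $I_j$, write $f=g_f+h_f$, where
$$g_f=f1_{A_j}-H(f;A_j),\qquad h_f=f1_{A_j^c}-H(f;A_j^c).$$
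Then $|h_f|\le F1_{A_j^c}+H(F;A_j^c)$. Lemma 3 and the strong law for the variables $|\eta_i|(\mathfrak X)$ give, in all three cases,
$$\sum_{i\in I_j}\sup_f|\eta_ih_f|=o(b_j)\quad\text{a.s. and in mean.} \tag{2.8}$$

Fix $\lambda>3C_0\mu_b$ and choose $\pi$ with $3C_0\mu_b(\pi)<\lambda$. We apply Lemma 1 on $I_j$ with
$$U_i(f)=\eta_ig_f,\qquad V(f)=g_f(\theta),\quad\theta\sim H,\qquad t=\lambda b_j.$$
By (2.5) the two covariances are exactly equal. The first condition in (2.2) holds for large $j$ by (2.6) and (2.8). Since $|g_f|\le F1_{A_j}+H(F;A_j)$, Lemma 3 and (2.5) give the other two conditions with
$$\sigma^2=\kappa/\lambda^2,\qquad \beta=48\lambda^{-3}p_j^{6/5}.$$
After constructing the $V_i$, draw each $\theta_i$ from its conditional law given $V_i$, using fresh randomness. For all large $j$, this produces a sample $(\theta_i)_{i\in I_j}$, independent of $(T_i)_{i\in I_j}$, such that
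$$\Pr\Big\{\max_{m\in I_j}\sup_f\Big|\sum_{2^j<i\le m}(\eta_i-\delta_{\theta_i})g_f\Big|>18\lambda b_j\Big\}\le C\lambda^{-5/2}p_j. \tag{2.9}$$

Now let $\lambda_l$ decrease strictly to $3C_0\mu_b$. Choose $j_1<j_2<\cdots$ so that the construction with $\lambda_l$ is available for all $j\ge j_l$, and so that $\lambda_l^{-5/2}\sum_{j\ge j_l}p_j\le2^{-l}$. Use $\lambda_l$ on the blocks with $j_l\le j<j_{l+1}$. Perform these constructions independently on different blocks, and draw the finitely many remaining $\theta_i$ independently of everything else.

The resulting sequence is i.i.d. and independent of $(T_i)$. The probabilities in (2.9) are summable. The Borel–Cantelli lemma, (2.8) and $\sum_{l\le j}b_l\le4b_j$ now give the assertion. ∎

**Theorem 1.** *Let $\mathcal F$ be a countable class of $H$-integrable functions, let $b$ be a norming function satisfying* (A), *and let $P_a$ be given by* (1.1). *Then there is an i.i.d. sequence with law $H$ whose empirical measures satisfy*
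$$\limsup_{a\to\infty}\frac a{b(a)}\|P_a-H_{\lceil a\rceil}\|\le C\mu_b\quad\text{a.s.},$$
*where $C$ is an absolute constant.*

*Proof.* Assume $\mu_b<\infty$, take the sequence of Lemma 4 in case (G), and put $n=\lceil a\rceil$. By Lemma 3, $\|\xi_n-\xi_a\|\le\eta_nF=o(b(n))$ a.s. On $\mathcal F$ we have $a(P_a-H)=(1+O(a^{-1/3}))\xi_a$. Hence (2.7) gives
$$\|a(P_a-H)-\xi_n\|=o(b(a))\quad\text{a.s.} \tag{2.10}$$
Also $\|a(H_n-H)-S_n\|\le\|S_n\|/n=o(b(a))$ a.s. Lemma 4 bounds the remaining difference $\|\xi_n-S_n\|$. ∎

**Corollary 1.** *Let $\mathcal F$ be a countable $H$-Donsker class. If $HF^2<\infty$, then* (1.4) *holds for a suitable i.i.d. sequence. If $HF^3<\infty$, as it is for every class of sets, there are also independent copies $B_i$ of $B_H$ such that*
$$\Big\|D_a-a^{-1/2}\sum_{i\le\lceil a\rceil}B_i\Big\|\to0\quad\text{a.s.}$$

*Proof.* The first statement follows from Theorem 1 and (2.1).

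For the second, repeat the block construction of Lemma 4 without truncation, taking $b(t)=\sqrt t$, $U_i=\xi_i-\xi_{i-1}$ and $V=B_H$. Since $B_H$ is a bounded Gaussian process, $E\|B_H\|^3<\infty$. Fatou's lemma gives $E\sup_f|B_H(f)-B_H(\pi f)|\le\mu_b(\pi)$. Thus, for each $\lambda>0$ and a suitable $\pi$, (2.2) holds for large $j$ with $t=\lambda2^{j/2}$ and $\beta=O(2^{-j/2})$. The failure probabilities are summable. Let $\lambda\downarrow0$ as before and use (2.10). ∎

**Remark 2.** The second statement is false under $HF^2<\infty$ alone. Major (1976) gives a centered law $H$ with variance one whose partial sums cannot be approximated by a standard Brownian motion with almost sure error $o(\sqrt n)$. Take $f(x)=x$. By (1.4), no such approximation exists for $a(P_a-H)f$ either. For this $H$, the Dirichlet process can be placed closer to an empirical process than to its own Gaussian limit.

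**Remark 3.** Condition (A) cannot be dropped from Theorem 1. Let $H$ have characteristic function $e^{-|z|^p}$ with $1<p<2$, and take the single function $f(x)=x$ and $b(t)=t^{1/p}$. Then $\mu_b=0$, and $S_nf/b(n)$ has law $H$. However, the characteristic function of $\xi_af/b(a)$ is
$$\exp\Big\{-a\int_0^\infty(1-e^{-|zu|^p/a})\frac{e^{-u}}u\,du\Big\}\to e^{-\Gamma(p)|z|^p},$$
and $\Gamma(p)\ne1$.

**Example 1 (Quantile process).** Let $\mathfrak X=\mathbb R$ and suppose that the distribution function $H$ satisfies $\int\sqrt{H(x)(1-H(x))}\,dx<\infty$. Let $\mathcal F$ be a countable, locally uniformly dense family of 1-Lipschitz functions. Then $HF^2<\infty$. The class is Donsker by the $L^1$ central limit theorem for distribution functions (del Barrio, Giné and Matrán 1999). By Kantorovich duality, (1.4) reads
$$\sqrt a\int_0^1\big|P_a^{-1}(u)-H_{\lceil a\rceil}^{-1}(u)\big|\,du\to0\quad\text{a.s.}$$
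Thus the Dirichlet quantile process and the sample quantile process merge in $L^1$, whether or not $H$ has a density.

**Example 2 (An unbounded Brownian bridge).** Let $\mathfrak X=\{16,17,\dots\}$, let $H\{j\}$ be proportional to $(j\log j\log\log j)^{-2}$, and let $\mathcal F$ consist of the indicators of finite sets. Since $\sum_j\sqrt{H\{j\}}=\infty$, the process $B_H$ is a.s. unbounded. On the other hand,
$$E\|S_n\|\le\sum_j\min\big(\sqrt{nH\{j\}},\,2nH\{j\}\big)=O(\sqrt n\log\log\log n).$$
Theorem 1 therefore couples $P_a$ and $H_{\lceil a\rceil}$ at total variation distance $o(\sqrt{\log\log a/a})$ a.s.

**Example 3 (The rate cannot be improved).** Let $\epsilon_n\downarrow0$. Choose $n_l$ growing so fast that the integers $k_l=\lceil l(1+\epsilon_{n_l}\sqrt{n_l})\rceil$ satisfy $\sum_lk_l/\sqrt{n_l}<1$. Let $H$, on $\mathbb N$, have $k_l$ atoms of mass $1/n_l$ for each $l$, and one atom carrying the remaining mass. Then $\sum_j\sqrt{H\{j\}}<\infty$, so the finite sets form a Donsker class by the Borisov–Durst theorem (Dudley 1999, Section 7.3).

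For $n=n_l$, the masses that $\xi_n$ gives to these $k_l$ atoms are independent standard exponentials, while $nH_n$ takes integer values. Under every coupling, therefore, $n\|P_n-H_n\|\ge ck_l$ with probability tending to one, for some $c>0$. Hence $\sqrt n\|P_n-H_n\|/\epsilon_n\to\infty$ in probability along $(n_l)$.

We next compare the limit theorems of the two processes. No envelope condition is assumed.

**Theorem 2.** *Let $\mathcal F$ be any countable class of $H$-integrable functions, and let $P_a$ be given by* (1.1).

*(a) As $a\to\infty$, $D_a$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit if and only if $\mathcal F$ is $H$-Donsker. The limit is $B_H$.*

*Now let $b$ be a norming function with $b(t)/\sqrt t\to\infty$, and put*
$$Y_a=\frac a{b(a)}(P_a-H),\qquad Z_n=\frac n{b(n)}(H_n-H).$$

*(b) Each of the following properties holds a.s. for $(Y_a)$ if and only if it holds a.s. for $(Z_n)$:*

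- *(i) the upper limit of the norms is finite;*
- *(ii) the norms tend to zero;*
- *(iii) every sequence of indices tending to infinity has a subsequence along which the process converges in $\ell^\infty(\mathcal F)$.*

*If* (iii) *holds, the two families can be constructed so as to have the same limit points.*

*(c) If $\|Y_n\|$ or $\|Z_n\|$ tends to zero in probability, then $\limsup_a\|Y_a\|$ and $\limsup_n\|Z_n\|$ are a.s. equal to the same constant in $[0,\infty]$.*

For $b(t)=t$, property (ii) is the Glivenko–Cantelli theorem. For the iterated logarithm norming, (i) and (iii) are the bounded and compact laws of the iterated logarithm.

*Proof.* (a) Here we take $b(t)=\sqrt t$. Suppose that $\mathcal F$ is Donsker, so that $\mu_b=0$ and $HF<\infty$. The process $a\mapsto\xi_a$ has stationary independent increments, so (2.5) gives convergence of the finite-dimensional distributions. Lemma 2 gives
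$$\limsup_aE\sup_f|D_a(f-\pi f)|\le2\mu_b(\pi).$$
The right side can be made arbitrarily small, which proves asymptotic tightness.

Conversely, if $D_n$ has a tight limit, then so does $\xi_n/\sqrt n$. The functions $\eta\mapsto\eta f$ therefore form a Donsker class for the law of $\xi_1$. Apply (2.1) to that class. Each $\xi_1f$ is square integrable, so $f\in L^2(H)$ by (2.4) with $a=n=1$. The lower bound of Lemma 2, applied to the functions $f-\pi f$, gives $\mu_b=0$. By (2.1), $\mathcal F$ is $H$-Donsker.

(b), (c) Suppose first that (A) fails. Since $b(k^2n)\ge kb(n)$, we have $\sum_nH\{F>kb(n)\}=\infty$ for every integer $k$. Thus $\limsup F(\theta_n)/b(n)=\infty$ a.s., and so $\limsup\|Z_n\|=\infty$ a.s.

In (1.1), the points with $u\ge1$ occur at times $s_n$ for which $s_n/n$ tends to a positive constant. Their locations $x_n$ are i.i.d. with law $H$, and
$$F(x_n)\le\|\xi_{s_n}\|+\liminf_{a\uparrow s_n}\|\xi_a\|.$$
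Hence $\limsup\|Y_a\|=\infty$ a.s. as well, and all the assertions hold.

Now assume (A). For i.i.d. centered $\eta_i$, symmetrization and the Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Proposition 6.8) give
$$E\Big\|\sum_{i\le n}\eta_i\Big\|\le C\Big(E\max_{i\le n}\|\eta_i\|+q_n\Big),$$
where $q_n$ is a quantile of $\|\sum_{i\le n}\eta_i\|$ of a fixed order less than one. By Lemma 3, the first term is $o(b(n))$ in cases (E) and (G). By Lemma 2, $E\|S_n\|\le2E\|\xi_n\|$. Consequently:

- if either of $\|Y_n\|$ and $\|Z_n\|$ is bounded in probability, then $\mu_b<\infty$;
- if either tends to zero in probability, then $\mu_b=0$.

Theorem 1 and (2.7) give a coupling with $\limsup_a\|Y_a-Z_{\lceil a\rceil}\|\le C\mu_b$. This proves the equivalences for (i) and (ii). It also proves (c), because $\limsup\|Z_n\|$ is constant by the Hewitt–Savage law.

It remains to show that (iii), for either family, forces $\mu_b=0$. Suppose it holds for $(Z_n)$, and enumerate $\mathcal F$ as $f_1,f_2,\dots$. Dini's theorem on the compact closure of $\{Z_n\}$ gives
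$$\sup_n\Big(\|Z_n\|-\max_{l\le k}|Z_nf_l|\Big)\to0\quad\text{a.s. as }k\to\infty.$$
By Lemma 3, $Z_nf_l\to0$ in probability for each $l$. Hence $\|Z_n\|\to0$ in probability, and $\mu_b=0$. The argument for $(Y_n)$ is the same, since $Y_nf_l\to0$ in probability by Lemmas 2 and 3. ∎

Finally we turn to the posterior. Let the data $X_i$ be i.i.d. with law $G$, and let $G_n$ be their empirical measure.

**Theorem 3.** *Let $\mathcal F$ be a countable class of $G$-integrable functions and let $b$ be a norming function. Define $F$, $\mu_b$ and* (A) *with $G$ in place of $H$. Fix $a\ge0$, suppose that the prior base measure satisfies $H\log(1+F)<\infty$, and let $P^*_{n,a}$ be given by* (1.3).

*(a) Under* (A) *there is an i.i.d. sequence $(X_i')$ with law $G$, independent of the whole sequence $(X_i)$, whose empirical measures $G_n'$ satisfy*
$$\limsup_n\frac n{b(n)}\big\|(P^*_{n,a}-G_n)-(G_n'-G)\big\|\le C\mu_b\quad\text{a.s.}$$

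*(b) Let $\mathcal F$ be $G$-Donsker. There is an i.i.d. sequence with law $G$, independent of $(X_i)$, for which*
$$\sqrt n\,\big\|(P^*_{n,a}-G_n)-(G_n'-G)\big\|\to0\quad\text{a.s.}$$
*if and only if $GF^2<\infty$.*

*Proof.* Center the functions under $G$, and assume $\mu_b<\infty$. We have $Ee^{-z\xi_aF}=\exp\{-aH\log(1+zF)\}\to1$ as $z\downarrow0$, so $\xi_aF<\infty$ a.s. Let $L_n=n+O(n^{2/3})$ be the denominator in (1.3). On $\mathcal F$,
$$L_n(P^*_{n,a}-G_n)=\sum_{i\le n}(w_i-1)\delta_{X_i}+\xi_a-(L_n-n)G_n.$$
The bound (2.7) applies under the hypotheses of (a). It also applies to every Donsker class, with $b(t)=\sqrt t$. In either situation it gives
$$\Big\|n(P^*_{n,a}-G_n)-\sum_{i\le n}(w_i-1)\delta_{X_i}\Big\|=o(b(n))\quad\text{a.s.} \tag{2.11}$$
Case (B) of Lemma 4 now proves (a) and the sufficiency in (b).

For necessity, (2.11) and the assumed approximation give
$$\Big\|\sum_{i\le n}\big((w_i-1)\delta_{X_i}-\delta_{X_i'}\big)\Big\|=o(\sqrt n)\quad\text{a.s.}$$
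Taking differences, $|w_n-1|F(X_n)\le F(X_n')+o(\sqrt n)$ a.s. If $GF^2=\infty$, then a.s. $F(X_n)>\sqrt n$ for infinitely many $n$. Condition on $(X_i)$, which changes neither the law of $w_n$ nor that of $X_n'$. Along these indices $w_n\to1$ in conditional probability, a contradiction. ∎

**Remark 4.** The prior concentration and the sample size may grow together. Suppose that (A) and $\mu_b=0$ hold under both $H$ and $G$, and let $\omega=\gamma_a/(\gamma_a+\sum_{i\le n}w_i)$. Then $P^*_{n,a}=\omega P_a+(1-\omega)P^*_{n,0}$. Theorems 1 and 3 give, almost surely as $a,n\to\infty$ at any relative speed,
$$\big\|P^*_{n,a}-\omega H_{\lceil a\rceil}-(1-\omega)(G_n+G_n'-G)\big\|=o\Big(\frac{b(a+n)}{a+n}\Big).$$

## Appendix: Proof of Lemma 1

We couple the two sums on a finite net and control the remainder by concentration, as Berthet and Mason (2006) do under entropy assumptions. Here Sudakov's inequality supplies a net that is small enough. Ledoux and Talagrand (1991, Section 8.3) use a related entropy estimate to identify the constant in the law of the iterated logarithm.

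**Step 1: finitely many coordinates.** We need the following form of the coupling of Yurinskii (1977). Let $(T_i,W_i)$ be finitely many independent pairs with $W_i\in\mathbb R^d$ and $E(W_i\mid T_i)=0$. Put $W=\sum_iW_i$, $\Sigma=\operatorname{Cov}W$ and $M=\sum_iE|W_i|_\infty^3$. For every $u>0$ there is $Z\sim N(0,\Sigma)$, independent of $T=(T_i)$, such that
$$\Pr\{|W-Z|_\infty>u\}\le Cd^4u^{-3}M. \tag{A.1}$$

To prove this, let $\hat\Sigma$ and $\hat M$ be the conditional versions of $\Sigma$ and $M$ given $T$. For a Borel set $A$, let $A^u$ be its closed $u$-neighborhood in the maximum norm. Convolve the indicator of $A^{u/4}$ with a smooth product density supported on $[-u/4,u/4]^d$. The resulting function lies between the indicators of $A$ and $A^{u/2}$, and its third partial derivatives are bounded by $Cu^{-3}$. Lindeberg's replacement argument, conditionally on $T$, gives
$$\Pr(W\in A\mid T)\le N(0,\hat\Sigma)(A^{u/2})+Cd^3u^{-3}\hat M\qquad\text{for all }A.$$

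By the conditional form of Strassen's theorem (Monrad and Philipp 1991), there is then a vector with conditional law $N(0,\hat\Sigma)$ that lies within $u/2$ of $W$, except with probability $Cd^3u^{-3}M$. Write it as $\hat\Sigma^{1/2}\zeta$, with $\zeta$ standard normal and independent of $T$, and set $Z=\Sigma^{1/2}\zeta$.

We have $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}\le\|\hat\Sigma-\Sigma\|_{\rm op}^{1/2}$. Each entry of $\hat\Sigma-\Sigma$ is a sum of independent centered variables, so the von Bahr–Esseen inequality bounds its absolute moment of order $3/2$ by $CM$. Therefore
$$E\big|(\hat\Sigma^{1/2}-\Sigma^{1/2})\zeta\big|^3\le Cd^{3/2}\sum_{l,l'}E|\hat\Sigma_{ll'}-\Sigma_{ll'}|^{3/2}\le Cd^{7/2}M.$$
Markov's inequality proves (A.1).

**Step 2: a small net.** Rescale so that $t=1$. Below, $\beta$ is small in terms of $r$ and $\sigma$ only. Put
$$k=\lceil\beta^{-1/100}\rceil,\qquad s=\big(3\log(1/\beta)\big)^{-1/2},$$
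$$U_i'(f)=U_i(f)-U_i(\pi f),\qquad \rho(f,g)^2=nE\big(U_1'(f)-U_1'(g)\big)^2.$$
We claim that $(\mathcal F,\rho)$ has an $s$-net with fewer than $k$ points.

Otherwise there are $f_1,\dots,f_k$ at mutual distances greater than $s$. Apply (A.1) to $(\sum_iU_i'(f_l))_{l\le k}$ with $u=1/k$. The failure probability is at most $Ck^7\beta\le1/4$. By (2.2) and Markov's inequality, the Gaussian vector $Z$ so obtained satisfies
$$\Pr\{|Z|_\infty\le4/C_0+1/k\}\ge1/2.$$
The mean of the norm of a centered Gaussian vector is at most an absolute multiple of its median. Hence $E|Z|_\infty\le C(4/C_0+1/k)$. On the other hand, Sudakov's inequality gives
$$E|Z|_\infty\ge cs\sqrt{\log k}\ge c/\sqrt{300}$$
with an absolute $c>0$. (For both facts, see Ledoux and Talagrand 1991, Chapter 3.) These bounds are incompatible if $C_0\ge2$ is a large enough absolute constant and $\beta$ is small. This proves the claim.

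**Step 3: the remainder.** Let $\psi f$ be a net point with $\rho(f,\psi f)\le s$, and write
$$U_i(f)=U_i(\pi f)+U_i'(\psi f)+R_i(f),\qquad R_i(f)=U_i'(f)-U_i'(\psi f). \tag{A.2}$$
Then
$$E\Big\|\sum_iR_i\Big\|\le\frac2{C_0}\le1,\qquad \sup_f\sum_iER_i(f)^2\le s^2,\qquad \|R_i\|\le4\|U_i\|.$$
By (2.3),
$$\Pr\Big\{\max_m\Big\|\sum_{i\le m}R_i\Big\|>3\Big\}\le e^{-1/(3s^2)}+C\beta\le C\beta. \tag{A.3}$$
Since $V$ has the same covariance as $U_1$, the same net gives (A.2) and (A.3) for independent copies of $V$.

**Step 4: the coupling.** The first two terms of (A.2) are coordinates of a vector $\tilde U_i$ of dimension at most $r+k\le2k$, with $|\tilde U_i|_\infty\le2\|U_i\|$. Define $\tilde V_i$ in the same way.

Split $\{1,\dots,n\}$ into at most $k$ consecutive blocks of length at most $\lceil n/k\rceil$. On each block, (A.1) with $u=1/k$ couples the sum of the $\tilde U_i$ with a Gaussian vector $Z$ that is independent of the $T_i$. It also provides a joint law for a block of copies of $V$ and a Gaussian vector with the same distribution as $Z$. Draw the $V_i$ from their conditional law given $Z$, using fresh randomness, and treat different blocks independently. The $V_i$ are then i.i.d. and jointly independent of $(T_i)$. Except with probability $Ck^7\beta$, the partial sums of $\tilde U_i-\tilde V_i$ have maximum norm at most 2 at all block endpoints.

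A proper initial segment of a block has at most $n/k$ terms, so each coordinate of its sum has variance at most $4\sigma^2/k$. By the scalar case of (2.3), the probability that some such sum exceeds 2 in absolute value, for $\tilde U$ or $\tilde V$ and in any block and coordinate, is at most
$$4k^2\big(e^{-k/(12\sigma^2)}+C\beta\big)\le Ck^2\beta.$$

Outside these events, every partial sum of $\tilde U_i-\tilde V_i$ has maximum norm at most 6. Combining this with (A.2) and (A.3) gives
$$\max_{m\le n}\Big\|\sum_{i\le m}(U_i-V_i)\Big\|\le2\cdot6+3+3=18,$$
except with probability $Ck^7\beta\le C\beta^{93/100}$. For small $\beta$ this is at most $\beta^{5/6}$. ∎
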